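\documentclass[a4paper,10pt]{article}
\usepackage{mathptmx,amsmath,amsfonts,amsthm,amssymb,url,cite}
\usepackage[margin=1in]{geometry}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Farc}{F_{\mathrm{arc}}}
\newcommand{\Fexp}{F_{\mathrm{exp}}}
\newcommand{\Mb}{\overline{M}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Optimal Distributions in the Symmetric Tardos Scheme,\\ from Binary to Large Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The symmetric Tardos scheme traces a coalition of $c$ pirates among $n$ users, with a code whose length depends on a bias distribution. For two symbols, Laarhoven and de Weger found that the arcsine distribution is asymptotically optimal, with code length $\frac12\pi^2c^2\ln n$, and they asked what happens for $q$ symbols. We study this question in the restricted digit model, for fixed error probabilities, letting first $n$ and then $c$ tend to infinity. We prove that the shortest secure length over all distributions is $(d_q+o(1))c^2\ln n$, where $d_q\ge 4/(q-1)$ for all $q\geq 2$, $d_q\le 4/(q-4)$ for $q\ge5$, and $d_q=4/(q-\frac74+o(1))$ as $q\to\infty$. As $q\to\infty$, the rescaled optimal biases are distributed as squares of exponential variables. For two symbols we show that the optimal constant is $\frac12\pi^2-\Theta(c^{-1/2})$, and that for large $c$ the Gauss-Legendre distributions do not maximize the worst-case expected coalition score. The proofs use no Gaussian approximation.
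\end{abstract}


\section{Introduction}

A distributor who wants to discourage leaks can give every customer a slightly different copy of a work. The work is cut into $\ell$ segments, each segment is prepared in $q$ watermarked versions, and each of the $n$ users receives a sequence of versions, called a codeword. A single user who leaks a copy is then easily identified.

A \textit{coalition} of $c$ users can do more harm, by splicing its copies together. In the \textit{restricted digit model}, it may output in each segment any version that one of its members holds. The distributor has to accuse at least one member and no outsider, except with small probability. Since watermarked segments are scarce, the basic question is how small $\ell$ can be.

\subsection{Related work}

Tardos~\cite{tardos03} constructed binary codes of the optimal order of length $\ell=d\,c^2\ln(n/\eps_1)$, where $\eps_1$ bounds the probability of a false accusation. \v{S}kori\'c et al.~\cite{skoric08} introduced the symmetric score function, for all $q$. For $q=2$, Laarhoven and de Weger~\cite{laarhoven14} refined the analysis of Blayer and Tassa~\cite{blayer08} and obtained a constant $d$ that exceeds $\frac12\pi^2$ by a term of order $c^{-1/3}$. Nuida et al.~\cite{nuida07,nuida09} proposed discrete bias distributions derived from Gauss-Legendre quadrature. The work closest to ours is~\cite{laarhoven13}. There Laarhoven and de Weger proved that these distributions tend to the arcsine distribution, and concluded that the arcsine distribution and the constant $\frac12\pi^2$ are asymptotically optimal in the binary symmetric scheme.

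For $q\ge3$, the symmetric scheme has been analyzed with Dirichlet distributions~\cite{skoric08,simone11,skoric15}. The fingerprinting capacity, whose asymptotics were studied in~\cite{amiri09,huang12,boesten11}, corresponds to $d=2/(q-1)$. It was asked in~\cite{laarhoven13} whether the $q$-ary construction of~\cite{skoric08} is suboptimal and, if so, whether the distribution or the score function is responsible. Oosterwijk et al.~\cite{oosterwijk13} later reached capacity for large $c$ with a different score function (see also~\cite{ibrahimi13}), and \v{S}kori\'c et al.~\cite{grail13} optimized the distribution for a third score function. To our knowledge, the optimum over all distributions for the symmetric score function has remained open for $q\geq3$.

\subsection{Contributions and outline}

We extend the optimality theorem of~\cite{laarhoven13} to larger alphabets and sharpen it for two symbols. Throughout, the error probabilities are fixed and $n\to\infty$ before $c\to\infty$. For every $q$ we express the optimal constant through the value of a game, and we bound it explicitly. For $q\to\infty$ we find the first two terms of this constant and the limiting shape of the optimal distributions. For $q=2$ we find the sign and the order of the second term in $c$. These results concern the symmetric score function; they do not give shorter codes than the decoder of~\cite{oosterwijk13}.

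Section~\ref{sec:pre} describes the scheme and the game, and Section~\ref{sec:res} states the results. Sections~\ref{sec:1}--\ref{sec:3} contain the proofs. Section~\ref{sec:comp} makes a comparison with Dirichlet distributions, and Section~\ref{sec:disc} lists what remains open.


\section{The symmetric Tardos scheme}
\label{sec:pre}

Let $\Delta$ be the simplex of probability vectors on $\{1,\dots,q\}$, with vertices $e_1,\dots,e_q$. For $p\in\Delta$ we write
\[
u_y=\sqrt{p_y},\qquad v_y=\sqrt{1-p_y},\qquad \tau_y=u_y/v_y,\qquad S=\sum_y u_y .
\]
The score function is $g(x,y,p)=(\mathbf 1_{x=y}-p_y)/(u_yv_y)$, with $g=0$ if $p_y\in\{0,1\}$. A scheme is given by a length $\ell$, a threshold $Z$ and an arbitrary distribution $F$ on $\Delta$. It has two phases.

\begin{itemize}
\item[(1)] \textbf{Codeword generation}\\
- Draw secret biases $p_1,\dots,p_\ell\in\Delta$ independently from $F$.\\
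- Draw the symbols $X_{j,i}$ of all users $j$ independently, with $X_{j,i}$ distributed according to $p_i$.
\item[(2)] \textbf{Accusation algorithm}\\
- Read the symbols $y_1,\dots,y_\ell$ of the forgery.\\
- Accuse those users $j$ for which $\sum_i g(X_{j,i},y_i,p_i)>Z$.
\end{itemize}

The forgery may be any randomized function of the pirates' codewords that obeys the restricted digit model; it need not treat the segments independently. Fix $\eps_1,\eps_2>0$ with $\eps_1+\eps_2<1$. A scheme is \textit{secure} if, for every such forgery by at most $c$ pirates, some innocent user is accused with probability at most $\eps_1$, and all pirates escape with probability at most $\eps_2$. Let $\ell^*(n,c,q)$ be the least length of a secure scheme, where $F$ and $Z$ may depend on all parameters, and put
\[
\underline d_{c,q}=\liminf_{n\to\infty}\frac{\ell^*(n,c,q)}{c^2\ln n},\qquad
\overline d_{c,q}=\limsup_{n\to\infty}\frac{\ell^*(n,c,q)}{c^2\ln n}.
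\]

\subsection{Arcsine and Gauss-Legendre distributions}

For $q=2$ we identify a bias with its first coordinate $p\in[0,1]$. The arcsine distribution $\Farc$ has density $1/(\pi\sqrt{p(1-p)})$.

Let $\cos\vartheta_k$ and $\lambda_k$ be the nodes and weights of the Gauss-Legendre rule with $\lceil c/2\rceil$ points on $[-1,1]$. The Gauss-Legendre distribution $F^{\mathrm{GL}}_c$ gives the point $\frac12(1+\cos\vartheta_k)$ a mass proportional to $\lambda_k/\sin\vartheta_k$. Nuida et al.~\cite[Theorem 3]{nuida07} proved that it has the smallest support among the finite symmetric distributions for which the expected coalition score does not depend on the attack. In~\cite{laarhoven13} it is taken to maximize the expected coalition score. We will see that this fails for large $c$ when all distributions compete, so we do not use it.

\subsection{Squared exponential distributions}

Let $U_1,\dots,U_q$ be independent exponential variables of mean $1$. We write $\Fexp$ for the distribution of the bias
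\[
p_y=\frac{U_y^2}{U_1^2+\dots+U_q^2}\qquad(1\le y\le q).
\]

\subsection{The asymptotic optimum}

Consider one segment, and let $\sigma_y$ be the number of pirates who hold symbol $y$. A \textit{$c$-attack} $\theta$ outputs $y$ with probability $\theta_y(\sigma)$, where $\sum_y\sigma_y=c$ and $\theta_y(\sigma)=0$ if $\sigma_y=0$. Let $M_\theta(p)$ be the expected total score of the pirates given $p$, and define
\[
\mu_c(F)=\min_\theta\int M_\theta\,dF,\qquad \mu_\infty(F)=\inf_c\mu_c(F),\qquad
V_{c,q}=\max_F\mu_c(F),\qquad V_q=\max_F\mu_\infty(F).
\]

As in the work on capacity~\cite{huang12,boesten11}, it helps to pass to smooth strategies. A \textit{profile} is a $C^1$ map $h:\Delta\to\Delta$ with $h_y(p)=0$ whenever $p_y=0$. Let $D_y$ denote differentiation along the vector field $\tau_y(e_y-p)$. This field has $1$-norm $2u_yv_y$, and we extend it by zero at $e_y$. Put $M_h=\sum_yD_yh_y$. In the interior of $\Delta$,
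\begin{equation}
D_yu_y=\tfrac12v_y,\qquad D_yu_x=-\tfrac12\tau_yu_x\quad(x\ne y).\label{eq:Du}
\end{equation}
The binary case of the identity in (a) below goes back to~\cite{tardos03}.

\begin{lemma}\label{lem:game}
(a) For a $c$-attack $\theta$, the map $h(p)=\E[\theta(\sigma)\mid p]$ is a profile, and $M_\theta=M_h$. For fixed $q$, the first and second derivatives of $h$ are $O(c)$ and $O(c^2)$.

(b) $\mu_c(F)$ is non-increasing in $c$, and $\mu_\infty(F)=\inf_h\int M_h\,dF$, where $h$ ranges over all profiles.

(c) The maxima above exist, and $V_{c,q}\to V_q$ as $c\to\infty$. Every weak limit point of maximizers of $\mu_c$ maximizes $\mu_\infty$.
\end{lemma}

\begin{proof}
(a) The monomial $p^\sigma$ satisfies $D_yp^\sigma=p^\sigma(\sigma_y-cp_y)/(u_yv_y)$, which gives $M_\theta=M_h$. The derivative of $h$ along $e_x-e_{x'}$ equals
\begin{equation}
c\,\E[\theta(\sigma'+e_x)-\theta(\sigma'+e_{x'})\mid p],\label{eq:bern}
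\end{equation}
where $\sigma'$ counts the symbols of $c-1$ users. Applying this formula once and twice gives the two bounds.

(b) A coalition may ignore a random member, so $\mu_{c+1}\le\mu_c$. Given a profile $h$, take $\theta(\sigma)=h(\sigma/c)$. By the mean value theorem and the law of large numbers, \eqref{eq:bern} converges uniformly to the corresponding derivative of $h$. Hence $M_\theta\to M_h$ uniformly. Together with (a), this proves the formula.

(c) By (a), $\mu_c$ is a minimum of finitely many weakly continuous functions of $F$, one for each deterministic attack. So it has a maximizer $F_c$. If $F_c\to F$ along a subsequence, then $\mu_k(F)=\lim\mu_k(F_c)\ge\lim V_{c,q}$ for every $k$. On the other hand, $\mu_\infty\le\lim V_{c,q}$ everywhere.
\end{proof}

For $q=2$ we have $M_h=2\sqrt{p(1-p)}\,h_1'(p)$, so $\mu_\infty(\Farc)=2/\pi$. As the distributor may use only two symbols, $V_q\ge2/\pi$ for all $q$.


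\section{Main results}
\label{sec:res}

Our first result gives the optimal code length for each alphabet size.

\begin{theorem}\label{thm:1}
For every $q\ge2$,
\begin{align}
\lim_{c\to\infty}\underline d_{c,q}=\lim_{c\to\infty}\overline d_{c,q}&=d_q:=2/V_q^2,\label{eq:lim}\\
d_q&\ge 4/(q-1),\label{eq:low}\\
d_q&\le 4/(q-4)\qquad\text{if }q\ge5.\label{eq:up}
\end{align}
The bound \eqref{eq:up} is achieved by $\Fexp$, modified near the boundary of $\Delta$.
\end{theorem}

So for every $q$ and every choice of distributions, the symmetric score function needs asymptotically at least twice the length that corresponds to capacity. The next theorem is the large-alphabet counterpart of the convergence to the arcsine distribution. By Lemma~\ref{lem:game}(c) and Theorem~\ref{thm:1}, its first part applies in particular to limits, as $c\to\infty$, of maximizers of $\mu_c$.

\begin{theorem}\label{thm:2}
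Let $q\to\infty$, and let $F_q$ satisfy $\mu_\infty(F_q)\ge(1-o(1))\sqrt{q/2}$. If $p$ is drawn from $F_q$, then for every $t\ge0$,
\begin{equation}
\frac1q\,\#\{y: qp_y>t\}\to e^{-\sqrt{2t}}\quad\text{in probability.}\label{eq:shape}
\end{equation}
Moreover,
\begin{equation}
d_q=\frac{4}{q-\frac74+o(1)}.\label{eq:74}
\end{equation}
\end{theorem}

For two symbols we can also follow the dependence on $c$.

\begin{theorem}\label{thm:3}
Let $q=2$ and $c\ge3$. Then
\begin{gather}
\frac{2}{\pi-\frac23c^{-1/2}}\le V_{c,2}\le\frac{2}{\pi-3c^{-1/2}},\label{eq:V2}\\
\frac{\pi^2}{2}-\frac{4\pi}{\sqrt c}\le\underline d_{c,2}\le\overline d_{c,2}\le\frac{\pi^2}{2}-\frac{2\pi}{3\sqrt c}+O\Big(\frac{\ln c}{c}\Big),\label{eq:d2}\\
\mu_c(F_c^{\mathrm{GL}})=\frac2\pi+O\Big(\frac{\ln c}{c}\Big).\label{eq:GL}
\end{gather}
If $0\le\eta\le1$ and $\mu_c(F)\ge\frac2\pi(1-\eta)$, then the distribution functions satisfy
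\begin{equation}
\int_0^1|F(p)-\Farc(p)|\,dp\le\eta+O(c^{-1/2}).\label{eq:stab}
\end{equation}
All implied constants are absolute.
\end{theorem}

In particular $d_2=\frac12\pi^2$, as stated in~\cite{laarhoven13}, and this limit is approached from below. By \eqref{eq:stab}, every sequence of distributions with $\mu_c(F_c)\to2/\pi$ converges to the arcsine distribution. By \eqref{eq:V2} and \eqref{eq:GL}, $F_c^{\mathrm{GL}}$ does not maximize $\mu_c$ once $c$ is large.


\section{Proof of Theorem~\ref{thm:1}}
\label{sec:1}

\subsection{From expected scores to code lengths}

Two lemmas replace the Gaussian approximation. The first follows the usual exponential moment argument~\cite{tardos03,blayer08}, except that the bound on the scores is averaged over $F$. Put $b(p)=\max\{1/u_y:p_y>0\}$, so that $g(x,y,p)\le b(p)$.

\begin{lemma}\label{lem:suff}
If $0<\mu\le\mu_c(F)$ and $K=\int e^{\mu b/c}\,dF<\infty$, then $\overline d_{c,q}\le2K/\mu^2$.
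\end{lemma}

\begin{proof}
Fix $0<\mu'<\mu$, and take $\ell=\lceil2Kc^2\ln(n/\eps_1)/\mu'^2\rceil$, $Z=\ell\mu'/c$ and $\alpha=\mu'/(cK)\le\mu/c$. Given the biases and the forgery, the segment scores of an innocent user are independent, with mean $0$ and variance at most $1$. Since $e^x\le1+x+\frac12x^2e^{\max(x,0)}$, the conditional exponential moment at $\alpha$ of their sum is at most $\prod_i(1+\frac12\alpha^2e^{\alpha b(p_i)})$. The expectation of this product is at most $e^{\ell\alpha^2K/2}$. So the user is accused with probability at most $e^{\ell\alpha^2K/2-\alpha Z}\le\eps_1/n$.

Now let there be $k\le c$ pirates. Let $C_y$ be their total score in a segment if the output there is $y$, so that $\E\sum_yC_y^2\le qk$. Put $t_y(\sigma)=\E[C_y\mid\sigma]$ and $t(\sigma)=\min\{t_y(\sigma):\sigma_y>0\}$. Then $\E t=\mu_k(F)\ge\mu$ and $\E t^2\le qk$. Given the pirates' codewords and the forgery, the biases are independent, and $p_i$ has its conditional law given $\sigma_i$. So the total score of the coalition differs from $\sum_it_{y_i}(\sigma_i)\ge\sum_it(\sigma_i)$ by a variable with second moment at most $\ell qk$. By Chebyshev's inequality, it exceeds $\ell\mu'\ge kZ$ with probability $1-O(1/\ell)$, and then some pirate is accused. The scheme is therefore secure for large $n$. Let $\mu'\to\mu$.
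\end{proof}

The second lemma uses a change of measure, as in Cram\'er's theorem. It has to hold uniformly in $F$, which may depend on $n$.

\begin{lemma}\label{lem:nec}
Let $\mu>0$, $0\le\rho<1$ and $k\le c$. Suppose that a $k$-attack $\theta$ satisfies $M_\theta(p)\le\mu$ and $\tau_yM_\theta(p)\le\rho c$, for all $y$ and all $p$ other than vertices. Then $\underline d_{c,q}\ge2(1-\rho)/\mu^2$.
\end{lemma}

\begin{proof}
Let $0<d<2(1-\rho)/\mu^2$, and consider any scheme with $\ell\le L:=dc^2\ln n$. Independently in each segment, $c$ pirates apply $\theta$ to $k$ randomly chosen members. We show that with probability $1-o(1)$ as $n\to\infty$, some innocent user scores at least as much as every pirate. In that event the scheme errs, whatever $Z$ is. As $\eps_1+\eps_2<1$, this proves the lemma.

We condition on the biases; all estimates are uniform in them. The segments are then independent. The score of a pirate in segment $i$ has mean $M_\theta(p_i)/c$ and second moment at most $q$. Let $r_i$ be the probability that $p_i$ gives to the output $y_i$. A symbol $y$ is output with probability at most $cp_y$, so $\E[1/r_i]\le cq$.

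Fix a small $\eta>0$. Let $I$ be the set of segments whose bias has all coordinates at most $1-\eta$; if there are fewer than $\sqrt L$ of these, let $I=\emptyset$ instead. We introduce a fictitious user who, given the pirates' codewords and the forgery, holds $y_i$ independently for each $i$ with probability
\[
r_i^*=r_i+a_i\sqrt{r_i(1-r_i)}\quad(i\in I),\qquad r_i^*=1\quad(i\notin I),
\]
where $a_i=\max(M_\theta(p_i),0)/c+\eta$. On $I$ we have $\tau_y\le\eta^{-1/2}$, and so $1-r_i^*\ge(1-\rho-\sqrt\eta)(1-r_i)>0$.

For $i\in I$, the score of this user has mean $a_i$ and second moment at most $\E[1/r_i]$. For $i\notin I$ it is the largest possible score. By Chebyshev's inequality, with probability $1-o(1)$ the fictitious user scores at least as much as each pirate.

Let $\Lambda=\sum_i\Lambda_i$ be the log-likelihood ratio of this user's pattern of matches with the forgery, relative to the law for an innocent user. Since $|\Lambda_i|\le\ln(1/r_i)+O(1)$, the terms have bounded variance. For $i\in I$,
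\[
\E[\Lambda_i\mid y_i]=\int_{r_i}^{r_i^*}\frac{r_i^*-t}{t(1-t)}\,dt\le\frac{(r_i^*-r_i)^2}{2r_i(1-r_i^*)}\le\frac{(\mu/c+\eta)^2}{2(1-\rho-\sqrt\eta)}.
\]
For $i\notin I$, $\E\Lambda_i=\E\ln(1/r_i)$ is at most $c$ times the entropy of $p_i$. This entropy is at most $\ln q$, and apart from at most $\sqrt L$ segments it tends to $0$ uniformly as $\eta\to0$. So by the choice of $d$, for small $\eta$ there is a $\beta<1$ such that $\Lambda\le\beta\ln n$ with probability $1-o(1)$.

Hence, with probability $1-o(1)$ over the pirates' codewords and the forgery, the patterns that score at least as much as every pirate and have $\Lambda\le\beta\ln n$ have probability at least $\frac12$ for the fictitious user. They then have probability at least $\frac12n^{-\beta}$ for each of the $n-c$ innocent users, independently. With probability $1-o(1)$, one of these users has such a pattern.
\end{proof}

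\noindent\eqref{eq:lim}: Let $0<\mu<\mu_\infty(F)$. Obtain $F_c$ from $F$ by replacing each $p$ with $b(p)>c$ by
\[
p'=(1-q/c^2)\,p+c^{-2}(1,\dots,1).
\]
Then $b(p')\le c$, while $p$ moves by $O(c^{-2})$ and $u$ moves by $O(c^{-1})$. The field $\tau_y(e_y-p)$ has coordinates $u_yv_y$ and $-u_yu_x^2/v_y$, where $v_y^2=\sum_{x\ne y}u_x^2$, so it is bounded and Lipschitz in $u$. Lemma~\ref{lem:game}(a) now gives $M_\theta(p')-M_\theta(p)=O(1)$, uniformly over $c$-attacks. Since $F(b>c)\to0$, we get $\mu_c(F_c)\ge\mu$ for large $c$. Also $\int e^{\mu b/c}dF_c\to1$ by bounded convergence. By Lemma~\ref{lem:suff}, the distributions $F_c$ achieve the constant $2/\mu_\infty(F)^2$ in the limit. In particular $\limsup_c\overline d_{c,q}\le2/V_q^2$.

Conversely, fix $k$. The function $\int M_\theta\,dF$ is continuous and affine in each of $\theta$ and $F$, and both range over compact convex sets. By the minimax theorem~\cite{sion58}, some $k$-attack has $M_\theta\le V_{k,q}$ on all of $\Delta$. We have $|M_\theta|=O(\sum_xu_xv_x)$, and $u_xv_x\le v_y$ for all $x,y$. So $\tau_yM_\theta$ is bounded, and Lemma~\ref{lem:nec} applies with $\rho=O(1/c)$. Thus $\liminf_c\underline d_{c,q}\ge2/V_{k,q}^2$. Letting $k\to\infty$ proves \eqref{eq:lim}.

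\subsection{An attack against all distributions}

Let $w\in C^1[0,1]$ with $w(0)=0$ and $w'>0$. Put $W=\sum_xw(u_x)$ and $h_y=w(u_y)/W$. By \eqref{eq:Du}, in the interior of $\Delta$ the function $M_h$ equals
\begin{equation}
\Mb_w=\frac1{2W}\sum_y\Big[(1-h_y)v_yw'(u_y)+h_y\tau_y\sum_{x\ne y}u_xw'(u_x)\Big].\label{eq:Mw}
\end{equation}
We define $\Mb_w$ by this formula on the boundary too, and put $\Mb_w=0$ at the vertices. The map $h$ is not $C^1$ in $p$ at the boundary, but this does no harm.

\begin{lemma}\label{lem:reg}
For every $\eta>0$ there is a profile $\tilde h$ with $M_{\tilde h}\le\Mb_w+\eta$ on $\Delta$. Consequently $\mu_\infty(F)\le\int\Mb_w\,dF$ for all $F$.
\end{lemma}

\begin{proof}
Let $\tilde w(u)=\int_0^uw'(t)\min(1,t/\delta)\,dt$. Then $\tilde w(\sqrt{\,\cdot\,})$ is $C^1$, so $\tilde w$ defines a profile $\tilde h$, and $M_{\tilde h}=\Mb_{\tilde w}$ on all of $\Delta$. In \eqref{eq:Mw} the derivatives have non-negative coefficients, and $\tilde w'\le w'$. As $\delta\to0$, the coefficients for $\tilde w$ converge uniformly to those for $w$, because $\tau_yu_x\le1$ for $x\neq y$ and $W\ge w(q^{-1/2})$. The last claim follows from Lemma~\ref{lem:game}(b).
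\end{proof}

From now on we write
\[
\nu=\sqrt{(q-1)/2},\qquad w_*(u)=u+\nu u^2,\qquad \Mb_*=\Mb_{w_*}.
\]
This attack outputs $y$ with probability $h^*_y=(\sqrt{p_y}+\nu p_y)/(S+\nu)$.

\medskip
\noindent\eqref{eq:low}: By Lemma~\ref{lem:reg} it suffices to show that $\Mb_*\le\nu$. Let $p$ not be a vertex, and put $m=\nu/S$ and $s_y=Su_y$. As $S\le\sqrt q$, we have $m\ge\frac12$. Formula \eqref{eq:Mw} and the definition of $\nu$ give
\[
2(S+\nu)\Mb_*=\sum_y\Big[v_y(1+2\nu u_y)-h_y^*\frac{1-s_y}{v_y}\Big],\qquad
2(S+\nu)\nu=\sum_y(1+2\nu u_y-u_y^2).
\]
We subtract, and use $1-v_y=u_y^2/(1+v_y)$, $\nu u_y=ms_y$ and $\sum_yu_y(1-s_y)=0$. The result is
\begin{equation}
2(S+\nu)(\nu-\Mb_*)=\sum_y\frac{u_y}{S}R(s_y,v_y),\label{eq:gap}
\end{equation}
where
\[
R(s,v)=s\Big(\frac{1+2ms}{1+v}-1\Big)+\frac{(1+ms)(1-s)}{(1+m)v}-(1-m)(1-s).
\]
We claim that every term of \eqref{eq:gap} is non-negative, and we drop the index $y$. First,
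\begin{equation}
R(s,1)=\big(m-\tfrac12\big)s+\frac{m^2}{1+m}(1-s)^2\ge0.\label{eq:R1}
\end{equation}
If $s\le1$, then $R$ decreases in $v$, and the claim follows.

Let $s>1$ and $t=1-1/s\in(0,1)$. By Cauchy-Schwarz, $S\le u+\sqrt2\,\nu v$, so $s\le1+\frac32msv$. This says that $v\ge v_0:=2t/(3m)$. Since $R$ is concave as a function of $1/v$, by \eqref{eq:R1} it suffices to show that $Q=R(s,v_0)/s^2$ is non-negative. Substitution gives
\[
Q=\frac m2+\frac{m(3-7t)}{3m+2t}-(1-t)(1-t+mt)+\frac{3mt}{2(1+m)}.
\]
For $m\ge\frac12$ we have $(3m+2t)/(1+m)\ge(3+4t)/3$, and therefore
\[
\frac{\partial Q}{\partial m}=\frac12-t(1-t)+\frac{2t(3-7t)}{(3m+2t)^2}+\frac{3t}{2(1+m)^2}
\ge\frac14+\frac{t(45-60t+16t^2)}{6(3m+2t)^2}>0.
\]
At $m=\frac12$ we find $4(3+4t)Q=3-16t+26t^2-8t^3$. On $[0,\frac12]$ this cubic is at least $3-16t+22t^2$, which has negative discriminant, and on $[\frac12,1]$ the cubic increases. So $Q>0$, which proves the claim and \eqref{eq:low}.

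\subsection{A distribution against all attacks}

With Theorem~\ref{thm:2} in mind, we allow a perturbation of $\Fexp$. Write $\av{\cdot}$ for the average over the $q$ symbols, and put $\lambda=q/(2S)$ and $\zeta_y=2\lambda u_y$. Let $\gamma\in C^1[0,\infty)$ have a compactly supported derivative. Let $F^\gamma$ have density proportional to $e^G$ with respect to $\Fexp$, where $G=\av{\gamma(\zeta)}$.

\begin{lemma}\label{lem:ibp}
Let $q\ge4$. If $h$ is a profile or $h=h^*$, then $\int M_h\,dF^\gamma=\int\sum_yh_yT_y\,dF^\gamma$, where
\begin{equation}
T_y=\sqrt{\lambda^2-1+\frac{(1-\zeta_y/2)^2}{v_y^2}}-\frac{\gamma'(\zeta_y)-\av{\zeta\gamma'(\zeta)}}{2Sv_y}.\label{eq:T}
\end{equation}
In particular $\mu_\infty(F^\gamma)\ge\int\min_yT_y\,dF^\gamma$.
\end{lemma}

\begin{proof}
We view functions of $p$ as functions of $U$, with $u=U/\|U\|_2$ and $\zeta_y=qU_y/\sum_xU_x$. Then
\[
D_y=\frac{\|U\|_2}{2v_y}\,\frac{\partial}{\partial U_y}=\frac{\|U\|_2^2}{2(\sum_{x\ne y}U_x^2)^{1/2}}\,\frac{\partial}{\partial U_y}.
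\]
Integrate $D_yh_y$ by parts in $U_y$ against $e^{G-\sum_xU_x}$. There is no boundary term, since $h_y=0$ at $U_y=0$. We find that $D_yh_y$ has the same expectation as
\[
h_y\Big(\frac{\frac12\|U\|_2-u_y}{v_y}-D_yG\Big).
\]
All terms are integrable, because under $\Fexp$
\begin{equation}
\E v_y^{-2}\le1+2\,\E(U_1^2+U_2^2+U_3^2)^{-1}<\infty.\label{eq:v}
\end{equation}
The sum $\sum_xU_x=S\|U\|_2$ is independent of $p$ and has mean $q$, so we may replace $\frac12\|U\|_2$ by $\lambda$. Finally, $D_yG$ is the last fraction in \eqref{eq:T}, while $\lambda\ge\frac12\sqrt q\ge1$ and $(\lambda-u_y)^2=(\lambda^2-1)v_y^2+(1-\lambda u_y)^2$.
\end{proof}

\noindent\eqref{eq:up}: Taking $\gamma=0$ gives $\mu_\infty(\Fexp)\ge\E\sqrt Y$, where $Y=\lambda^2-1$. The vector $u/S$ is uniform on $\Delta$ and has squared norm $S^{-2}$. So $\E S^{-2}=2/(q+1)$ and $\E S^{-4}=4(q+5)/((q+1)(q+2)(q+3))$, whence
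\[
\E Y=\frac{q^2-2q-2}{2(q+1)}>\frac{q-3}2,\qquad \Var Y=\frac{q^4(q-1)}{4(q+1)^2(q+2)(q+3)}.
\]
The inequality $\Var Y\le\frac12\E Y$ amounts to $5q^4-3q^3-28q^2-34q-12\ge0$, which holds for $q\ge4$. By H\"older's inequality,
\[
\big(\E\sqrt Y\big)^2\ge\frac{(\E Y)^3}{\E Y^2}\ge\E Y-\frac{\Var Y}{\E Y}\ge\frac{q-4}2.
\]
Together with the proof of \eqref{eq:lim}, this gives \eqref{eq:up} and the last statement of Theorem~\ref{thm:1}.


\section{Proof of Theorem~\ref{thm:2}}
\label{sec:2}

Put $z_y=2\nu u_y$. Then $\sum_yz_y^2=2(q-1)$, and by Cauchy-Schwarz
\begin{equation}
\tau_y\sum_{x\ne y}(z_x+z_x^2)\le2\nu\sqrt q+4\nu^2=O(q).\label{eq:cross}
\end{equation}

\noindent\eqref{eq:shape}: We turn any deviation from the exponential law into an attack, by means of Stein's equation for that law (see e.g.~\cite{stein11}). Fix a $C^1$ function $f$ with compact support in $(0,\infty)$ and $|f|\le\frac18$. Put
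\[
\xi=f-\int_0^\infty f(t)e^{-t}dt,\qquad\psi(z)=-e^z\int_z^\infty\xi(t)e^{-t}dt.
\]
Then $\psi(0)=0$, $\psi'-\psi=\xi$ and $|\psi'|\le\frac12$. Take $w(u)=\phi(2\nu u)$ with $\phi(z)=z+\frac12z^2+\psi(z)$. We have $w'>0$, $q-1\le W\le4q$ and $\sum_y\phi'(z_y)=W+1+q\av{\xi(z)}$. In \eqref{eq:Mw} we bound $(1-h_y)v_y$ by $1$, and we use \eqref{eq:cross} for the remaining terms. This gives, uniformly on $\Delta$,
\[
\Mb_w\le\nu+\nu q\av{\xi(z)}/W+O(1).
\]

By Lemma~\ref{lem:reg}, there is a profile $h^1$ that satisfies the same bound, and a profile $h^0$ with $M_{h^0}\le\nu+1$. Fix $\eta>0$. Let $\chi(p)\in[0,1]$ be a fixed smooth function of $\av{\xi(z)}$, equal to $1$ when $\av{\xi(z)}\le-\eta$ and to $0$ when $\av{\xi(z)}\ge0$. It is $C^1$ in $p$, since $\xi$ is constant near $0$. By \eqref{eq:Du} and \eqref{eq:cross}, $D_y\chi=O(1)$. So the profile $h=\chi h^1+(1-\chi)h^0$ satisfies
\[
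M_h=\chi M_{h^1}+(1-\chi)M_{h^0}+\sum_y(h^1_y-h^0_y)D_y\chi
\le\nu-\tfrac14\eta\nu\,\mathbf 1_{\av{\xi(z)}\le-\eta}+O(1).
\]
But $\int M_h\,dF_q\ge(1-o(1))\nu$, so $F_q(\av{\xi(z)}\le-\eta)\to0$. The same argument applies to $-f$. Hence $\av{f(z)}\to\int f(t)e^{-t}dt$ in probability for every such $f$. As the exponential law has full mass on $(0,\infty)$, the empirical law of the $z_y$ converges weakly to it, in probability. Since $z_y^2=2(q-1)p_y$, this is \eqref{eq:shape}.

\medskip
\noindent\eqref{eq:74}: We show that $V_q=\nu-(\frac3{16}+o(1))/\nu$, which gives $4/d_q=2V_q^2=q-\frac74+o(1)$.

For the upper bound, let $F_q$ maximize $\mu_\infty$. By \eqref{eq:up}, the previous part applies to it. As $\av{z^2}\le2$, we also get $\av z\to1$, and so $m=\nu/S\to1$, in probability. In \eqref{eq:gap} we have $u_y/S=z_y/(q\av z)$ and $s_y=z_y/(2m)$. All terms are non-negative, and $v_y\to1$ uniformly where $z_y$ is bounded. We keep the terms with $z_y\le B$, use \eqref{eq:R1}, and then let $B\to\infty$. It follows that, with probability $1-o(1)$, the right-hand side of \eqref{eq:gap} is at least
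\begin{equation}
\int_0^\infty z\Big(\frac z4+\frac12\Big(1-\frac z2\Big)^2\Big)e^{-z}dz-o(1)=\frac34-o(1).\label{eq:34}
\end{equation}
Now $2(S+\nu)/\nu\to4$ in probability, and $\Mb_*\le\nu$ everywhere. So Lemma~\ref{lem:reg} gives $V_q\le\nu-(\frac3{16}-o(1))/\nu$.

For the lower bound, fix $B\ge2$. Choose $\gamma$ as in Lemma~\ref{lem:ibp}, with $0\le\gamma'(z)\le(1-z/2)^2$ for all $z$ and $\gamma'(z)=(1-z/2)^2$ for $z\le B$. The remainder $r(z)=(1-z/2)^2-\gamma'(z)$ then satisfies $0\le r(z)\le z^3/B$. Let $\mathcal G$ be the event that
\[
\max_yU_y\le\ln^2q\qquad\text{and}\qquad|\av{U^j}-j!|\le q^{-1/4}\quad(1\le j\le5).
\]
By a union bound and Markov's inequality for high even moments, $\mathcal G$ fails with probability $O(q^{-A})$ for every $A$. This stays true after weighting by $e^G$, since $G$ is bounded independently of $q$. We have $0\le\Mb_*\le\nu$ and $T_y=O(q/v_y)$. So by \eqref{eq:v} and Cauchy-Schwarz, the complement of $\mathcal G$ contributes $o(1/\nu)$ to each integral below.

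On $\mathcal G$, both $S$ and $\lambda$ are $\nu(1+O(q^{-1/4}))$, both $z_y$ and $\zeta_y$ are $U_y(1+O(q^{-1/4}))$, and $v_y=1-O(q^{-1}\ln^4q)$. Hence the right-hand side of \eqref{eq:gap} tends to the integral in \eqref{eq:34}, and $\Mb_*=\nu-(\frac3{16}+o(1))/\nu$. Expanding \eqref{eq:T} gives, uniformly in $y$,
\[
T_y=\sqrt{\lambda^2-1}+\frac{\av{\zeta\gamma'(\zeta)}+r(\zeta_y)+o(1)}{2\nu}.
\]
Furthermore $h_y^*=O((U_y+U_y^2)/q)$. The bounds on $\av{U^4}$ and $\av{U^5}$ therefore give $\sum_yh_y^*T_y-\min_yT_y\le(C/B+o(1))/\nu$ on $\mathcal G$, with an absolute constant $C$. By both parts of Lemma~\ref{lem:ibp},
\[
V_q\ge\int\min_yT_y\,dF^\gamma\ge\int\Mb_*\,dF^\gamma-\frac{C/B+o(1)}\nu=\nu-\frac{\frac3{16}+C/B+o(1)}\nu.
\]
Letting $B\to\infty$ proves \eqref{eq:74}.


\section{Proof of Theorem~\ref{thm:3}}
\label{sec:3}

A binary $c$-attack is a sequence $\theta_0,\dots,\theta_c\in[0,1]$ with $\theta_0=0$ and $\theta_c=1$. Here $\theta_k$ is the probability of outputting the first symbol when $k$ pirates hold it. Let $h(p)=\E\theta_\sigma$ with $\sigma\sim\mathrm{Bin}(c,p)$, and let $J\sim\mathrm{Bin}(c-1,p)$. By Lemma~\ref{lem:game}(a) and \eqref{eq:bern},
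\[
M_\theta=2\sqrt{p(1-p)}\,h'(p),\qquad h'(p)=c\,\E[\theta_{J+1}-\theta_J]=\frac{\E[(\sigma-cp)\theta_\sigma]}{p(1-p)}.
\]

\noindent\eqref{eq:V2}: Let $\delta=1/(4c)$. Take the measure with density $1/\sqrt{p(1-p)}$ on $[\delta,1-\delta]$, and add an atom of mass $\frac43\sqrt{\delta(1-\delta)}$ at each end. Its total mass is
\[
N=\pi-4\arcsin\sqrt\delta+\tfrac83\sqrt{\delta(1-\delta)}\le\pi-\tfrac23c^{-1/2}.
\]
Let $F_c^*$ be this measure divided by $N$. Since $\theta_0=0$, $\theta_k\ge0$ and $c\delta=\frac14$, we have $\delta(1-\delta)h'(\delta)\ge\frac34h(\delta)$. Exchanging the symbols gives $\delta(1-\delta)h'(1-\delta)\ge\frac34(1-h(1-\delta))$. So for every attack,
\[
\int M_\theta\,dF_c^*=\frac2N\Big[h(1-\delta)-h(\delta)+\tfrac43\delta(1-\delta)\big(h'(\delta)+h'(1-\delta)\big)\Big]\ge\frac2N.
\]

For the upper bound, put $\omega_k=((k+1)(c-k))^{-1/2}$ and $\Omega=\sum_{k=0}^{c-1}\omega_k$. Then
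\begin{equation}
\E\omega_J^2=\frac1{c(c+1)p(1-p)}\sum_{k=0}^{c-1}\binom{c+1}{k+1}p^{k+1}(1-p)^{c-k}\le\frac1{c^2p(1-p)}.\label{eq:om}
\end{equation}
So the attack with $\theta_{k+1}-\theta_k=\omega_k/\Omega$ has $M_\theta\le2/\Omega$ everywhere. The trapezoidal rule overestimates the integral of a convex function, and hence
\[
\Omega\ge\int_1^c\frac{dx}{\sqrt{x(c+1-x)}}+c^{-1/2}=\pi-4\arctan(c^{-1/2})+c^{-1/2}\ge\pi-3c^{-1/2}.
\]

\noindent\eqref{eq:d2}: Under $F_c^*$ we have $b\le2\sqrt c$ and $\int b\,dF_c^*=O(\ln c)$. So Lemma~\ref{lem:suff} applies with $\mu=2/(\pi-\frac23c^{-1/2})$ and $K=1+O(c^{-1}\ln c)$, which gives the upper bound. As $\omega_k\le c^{-1/2}$, the attack above has $\tau_yM_\theta\le2h'\le2\sqrt c/\Omega$. So Lemma~\ref{lem:nec} applies with $\rho=2/(\Omega\sqrt c)<1$, and gives
\[
\underline d_{c,2}\ge\tfrac12\Omega(\Omega-2c^{-1/2})\ge\tfrac12(\pi-3c^{-1/2})(\pi-5c^{-1/2})\ge\tfrac12\pi^2-4\pi c^{-1/2}.
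\]

\noindent\eqref{eq:GL}: Let $r=\lceil c/2\rceil$ and $N'=\sum_k\lambda_k/\sin\vartheta_k$, with $\vartheta_1<\dots<\vartheta_r$. The quadrature is exact for $h'$, so $\mu_c(F_c^{\mathrm{GL}})=2/N'$. By the separation theorem~\cite[Theorem 3.41.1]{szego75}, $[0,\pi]$ splits into intervals $I_k\ni\vartheta_k$ with $\lambda_k=\int_{I_k}\sin\vartheta\,d\vartheta$. By~\cite[Theorem 6.21.2]{szego75}, $\frac{2k-1}{2r+1}\pi\le\vartheta_k\le\frac{2k}{2r+1}\pi$. Thus $|I_k|=O(1/r)$, and
\[
|N'-\pi|\le\sum_k\frac{|I_k|^2}{\sin\vartheta_k}=O\Big(\frac{\ln r}r\Big).
\]

\noindent\eqref{eq:stab}: Let $f:[0,1]\to[0,1]$ be $1$-Lipschitz, and put $f_k=f(k/(c-1))$. We use the attack whose increments are proportional to $f_k\omega_k$; if these all vanish, the next inequality is trivial. By Cauchy-Schwarz and \eqref{eq:om},
\[
\frac{1-\eta}\pi\sum_kf_k\omega_k\le\int(\E f_J^2)^{1/2}\,dF\le\int f\,dF+\frac1{2\sqrt{c-1}}.
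\]
Up to $O(1/c)$, the sum on the left is a Riemann sum for $f(p)/\sqrt{p(1-p)}$ at the points $(k+1)/(c+1)$. Between the extreme points this function has variation $O(\sqrt c)$, and beyond them it has integral $O(c^{-1/2})$. So the sum is $\pi\int f\,d\Farc+O(c^{-1/2})$, and
\[
\int f\,d\Farc-\int f\,dF\le\eta+O(c^{-1/2}).
\]
Taking $f'=\operatorname{sgn}(F-\Farc)$ and integrating by parts proves \eqref{eq:stab}.


\section{Comparing code lengths}
\label{sec:comp}

To see what the choice of distribution is worth, we compare $V_q\sim\sqrt{q/2}$ with the best symmetric Dirichlet distribution $\mathrm{Dir}_\kappa$, whose density is proportional to $\prod_yp_y^{\kappa-1}$. The lower bound below is implicit in a formula of Simone and \v{S}kori\'c~\cite[Eq.~(19)]{simone11}.

\begin{proposition}\label{prop:dir}
For $q\ge3$ we have $\sup_\kappa\mu_\infty(\mathrm{Dir}_\kappa)\ge(q-2)/(2\sqrt{q-1})$. As $q\to\infty$, this supremum is $(\frac12+o(1))\sqrt q$.
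\end{proposition}

\begin{proof}
With the ratios of the other coordinates fixed, $p_y$ has the $\mathrm{Beta}(\kappa,(q-1)\kappa)$ law and $D_y=u_yv_y\,\partial/\partial p_y$. If $(q-1)\kappa>\frac12$, integration by parts shows that $D_yh_y$ has the same mean as
\[
h_y\big[(\tfrac12-\kappa)/\tau_y+((q-1)\kappa-\tfrac12)\tau_y\big].
\]
For $\kappa=q/(4(q-1))$, the bracket is at least $(q-2)/(2\sqrt{q-1})$ by the AM-GM inequality.

For the upper bound, we may assume along a subsequence that $\kappa\to\kappa_0\in[0,\infty]$. If $\kappa_0=0$, the profile $h(p)=p$ has $M_h\le S$, and
\[
\E S=\frac{\Gamma(\kappa+\frac12)\Gamma(q\kappa+1)}{\Gamma(\kappa+1)\Gamma(q\kappa+\frac12)}=O\big(\sqrt{q\kappa+1}\big)=o(\sqrt q).
\]
Otherwise put $t_y=qp_y$, and take $h_y$ proportional to $t_y+\beta(t_y)$. Here $\beta\ge0$ is a fixed $C^1$ function supported near $1$, with $\beta'(1)=0$. By \eqref{eq:Du} and \eqref{eq:cross},
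\[
M_h\le\sqrt q\;\frac{1+\av{\sqrt t\,\beta'(t)}}{1+\av{\beta(t)}}+O(1),
\]
and the fraction is bounded. The empirical law of the $t_y$ tends in probability to the Gamma law with shape $\kappa_0$ and mean $1$, or to the point mass at $1$ if $\kappa_0=\infty$. Under the Gamma law,
\[
\E[\sqrt t\,\beta'(t)]=\E\big[\beta(t)(\tfrac12-\kappa_0+\kappa_0t)/\sqrt t\,\big],
\]
and the factor after $\beta(t)$ equals $\frac12$ at $t=1$. Under the point mass the left side is $0$. In both cases, for any $\eta>0$, a narrow and tall $\beta$ makes the limit of the fraction at most $\frac12+\eta$.
\end{proof}

So for large $q$, the constant $2/\mu_\infty(F)^2$ is at best about $8/q$ for these Dirichlet distributions, against $4/q$ for $\Fexp$. The table lists some values. Its first row is a guarantee, and need not be the exact Dirichlet optimum for a given $q$.

\begin{center}
\begin{tabular}{llcccc}
\hline
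 & & $q=8$ & $q=16$ & $q=64$ & $q=256$\\
\hline
Sufficient with $\mathrm{Dir}_\kappa$ & $8(q-1)/(q-2)^2$ & 1.556 & 0.612 & 0.1311 & 0.0316\\
Sufficient with $\Fexp$ & $4/(q-4)$ & 1.000 & 0.333 & 0.0667 & 0.0159\\
Necessary for every $F$ & $4/(q-1)$ & 0.571 & 0.267 & 0.0635 & 0.0157\\
Capacity & $2/(q-1)$ & 0.286 & 0.133 & 0.0317 & 0.0078\\
\hline
\end{tabular}
\end{center}


\section{Conclusion}
\label{sec:disc}

For large coalitions and large alphabets, the optimal code length constant of the symmetric Tardos scheme is asymptotic to $4/q$, and the optimal biases behave like normalized squares of exponential variables. In this regime the question of~\cite{laarhoven13} has a precise answer: measured by $2/\mu_\infty^2$, the Dirichlet distribution loses a factor two, and the symmetric score function loses another factor two against capacity. For two symbols, an arcsine distribution with an atom at each cutoff attains the optimal order of the second term in $c$.

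We have not found a closed form for $d_q$ for any fixed $q\ge3$, and the two coefficients of $c^{-1/2}$ in \eqref{eq:d2} do not match. It would also be of interest to know the optimal distributions when $q$ grows with $c$, or when $n$ is only polynomial in $c$.

\end{document}
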